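\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\setenumerate{label=\roman*),ref=(\roman*)}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}

\title{\LARGE\bf The Exact Period-Two Threshold of the Saturated Opinion Dynamics\\ Behind Recursive Neighbor Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
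Recursive Neighbor Pruning (RNP) detects communities by letting agents update saturated opinions in discrete steps and then drop the links across which they disagree. The method presumes that opinions settle. Classical results give settling for small steps, and period at most two for the full step $h=1$. We determine how far the period-two property extends between these cases. For a step $0<h<1$ and the clipped linear action with gain $K$, all cycles on all undirected graphs have period at most two if and only if $K\le(1+(1-h)^2)/(h(1-h))$. Strictly below this value, a Lyapunov function bounds the two-step variation of every trajectory. At every larger gain, specially built unweighted graphs of bounded degree simulate Boolean circuits and have cycles of exponential period. For $h\ge1/3$ these cycles are attracting. In that range there are also graphs with $N$ agents on which, from uniformly random opinions and with high probability, the cut keeps returning to $\exp(N^{\gamma})$ different values as the stopping time varies, where $\gamma>0$ depends on $h$ and $K$. For the step $h=1/2$ used to benchmark RNP the threshold is $5$, between the tested gains $4$ and $8$.
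\end{abstract}

\section{Introduction}

A decentralized algorithm that reads its answer from the state of a dynamical system has to decide when to read it. If the state converges, any late time will do. If it alternates between two values, two consecutive readings show all that there is to see. If it runs through a long cycle, the answer may be an accident of the stopping time.

Recursive Neighbor Pruning (RNP), due to Couthures et al.~\cite{rnp,extended}, is an algorithm of this kind. Each agent displays its opinion multiplied by a gain $K$ and clipped, and moves a fraction $h$ of the way toward the average display of its neighbors. After $T_{\max}$ steps, links between agents of opposite signs are deleted. The continuous-time model is analyzed in~\cite{robust}, and~\cite{rnp} takes up the discrete steps that agents actually perform. Its consensus guarantee in discrete time needs an extra condition on the most negative eigenvalue of the graph, and it points out that oscillations are not excluded when the step is large. Its experiments favor large gains. We ask how large the gain can be before the long-run behavior escapes control.

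\emph{Related work.} For $h=1$, symmetric interactions allow only periods one and two. This was proved for threshold rules by Goles and Olivos~\cite{golesolivos} and for continuous actions by Marcus and Westervelt~\cite{marcus}; see also~\cite{koiran}. For $h<1$, Wang et al.~\cite{wang} give step-size conditions that exclude all nontrivial cycles. In the other direction, a leaky neuron with strong negative self-feedback is known to have long cycles and chaos~\cite{nagumo,aihara}, so some failure at large gain is to be expected. We know of no earlier determination of the gain at which the period-two property is lost. Goles et al.~\cite{pspace} simulate circuits with majority networks, using a block-sequential update schedule to obtain clocks. We borrow their device of giving each gate a private clock that displays all sign patterns. Our agents update simultaneously, so the dynamics must create the clocks, and must do so arbitrarily close to a regime in which they cannot exist.

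\emph{Contributions.} Let $K_2(h)=(1+(1-h)^2)/(h(1-h))$. (i) For $K<K_2(h)$ we prove a quantitative period-two theorem, valid on every undirected graph and for monotone actions of slope at most $K$. For the clipped linear action, longer cycles are also excluded at $K=K_2(h)$. (ii) For that action, every $0<h<1$ and every $K>K_2(h)$, we construct bounded-degree graphs that simulate circuits and have exponentially long cycles. The threshold is therefore exact. (iii) If in addition $h\ge1/3$ or $K>2K_2(h)+1$, these cycles are attracting, and on suitable graphs the random initialization of RNP gives, with high probability, a cut that never settles.

\emph{Notation.} Bold letters denote vectors and matrices. We write $\sat(z)=\min(1,\max(-1,z))$, and apply scalar functions to vectors entrywise. The largest absolute entry of a vector or sequence is $\|\cdot\|_\infty$, and ``within $\varepsilon$'' refers to this norm. A sequence is $L$-periodic if its least period divides $L$.

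\section{Problem Setting and Model}

\subsection{Graph and dynamics}

Graphs $\Gcal=(\Vcal,\Ecal)$ are simple, undirected, unweighted and connected, with $N\ge2$ vertices and degrees $d_i$. The random-walk matrix $\bm P$ has entries $1/d_i$ on the edges $(i,j)$ and $0$ elsewhere. It is self-adjoint for $\ip{\bm x}{\bm y}=\sum_id_ix_iy_i$, whose norm we write $\|\cdot\|$. Its eigenvalues are $-1\le\lambda_1\le\dots\le\lambda_N=1$, with $\lambda_1<0$. Put $W=2|\Ecal|$ and, for a step $h\in(0,1]$, put
\[
a=1-h .
\]
The opinions evolve in $\Xcal=[-1,1]^N$ by
\begin{equation}\label{eq:dyn}
\bm x(t+1)=a\bm x(t)+h\bm P s(\bm x(t)).
\end{equation}

\begin{assumption}\label{ass:s}
The action $s:[-1,1]\to[-1,1]$ is non-decreasing and $K$-Lipschitz, with $K>1$, and it fixes $-1$, $0$ and $1$.
\end{assumption}

This covers the actions allowed in~\cite{rnp}. The main example is $s_K(x)=\sat(Kx)$.

\subsection{Cuts, cycles and two thresholds}

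The \emph{cut} at time $t$ is the set of edges $(i,j)$ with $s(x_i(t))s(x_j(t))<0$. A round of RNP draws $\bm x(0)$ uniformly from $\Xcal$ and deletes the cut at time $T_{\max}$. A \emph{cycle} is a periodic trajectory, and it is \emph{attracting} if it is locally asymptotically stable in $\Xcal$. Two gains will matter:
\[
K_1(h)=\frac{1+a}{h},\qquad K_2(h)=\frac{1+a^2}{ah}=K_1(h)+\frac1a ,
\]
with $K_2(1)=\infty$. The minimum of $K_2$ is $2+2\sqrt2>4$.

\section{Guarantees Below the Threshold}

The energy used for $h=1$ is a function of two consecutive action vectors~\cite{marcus}. We replace them by discounted averages of the even-time and odd-time actions, and add a correction for the leak. This choice comes from the multiplier $(1-z^{-2})/(1-a^2z^{-2})$ in the method of Zames and Falb~\cite{zames}, but the proof is direct.

\begin{theorem}[Period two]\label{thm:two}
Let Assumption~\ref{ass:s} hold and $h\in(0,1]$.
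\begin{enumerate}[wide,nosep]
\item\label{two:1} If $K|\lambda_1|<K_2(h)$, that is, if $\kappa=(1+a^2)/K-ah|\lambda_1|$ is positive, then every trajectory satisfies
\[
\sum_{t\ge0}\|\bm x(t+2)-\bm x(t)\|^2\le\frac{42\,|\Ecal|}{\kappa}.
\]
Hence each of its limit points has period at most two.
\item\label{two:2} If $s=s_K$ and $K\le K_2(h)$, every cycle on every graph has period at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{two:1} Extend $s$ to $\R$ by the constants $\pm1$, and for $|v|\le1$ let $\psi(v)=\sup_r\big(vr-\int_0^rs\big)$. This is the conjugate of a convex function with $K$-Lipschitz derivative. So $\psi$ is $1/K$-strongly convex, and $r$ is a subgradient of $\psi$ at $s(r)$. It is finite, and $\psi\ge\psi(0)=0$. Let $\Psi(\bm w)=\sum_id_i\psi(w_i)$.

Put $\beta=1-a^2$, $\bm y_t=s(\bm x(t))$, $\bm w_{-2}=\bm w_{-1}=\bm0$, and
\begin{equation}\label{eq:w}
\bm\delta_t=\bm y_t-\bm w_{t-2},\qquad \bm w_t=\bm w_{t-2}+\beta\bm\delta_t\in\Xcal .
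\end{equation}
Since $h=\beta/(1+a)$, induction on $t$ gives
\begin{equation}\label{eq:xw}
\bm x(t)=a^t\bm x(0)+\frac{\bm P(\bm w_{t-1}+a\bm w_{t-2})}{1+a}.
\end{equation}
Consider the symmetric function
\begin{multline*}
V(\bm u,\bm v)=\Psi(\bm u)+\Psi(\bm v)\\
-\frac{2\ip{\bm u}{\bm P\bm v}+a\ip{\bm u}{\bm P\bm u}+a\ip{\bm v}{\bm P\bm v}}{2(1+a)}
\end{multline*}
and let $V_t=V(\bm w_t,\bm w_{t-1})$. Then $V_{-1}=0$ and $V_t\ge-W$. By symmetry, passing from $V_{t-1}$ to $V_t$ only replaces $\bm w_{t-2}$ by $\bm w_t$. Using~\eqref{eq:xw},
\begin{multline}\label{eq:dV}
V_t-V_{t-1}=\Psi(\bm w_t)-\Psi(\bm w_{t-2})\\
-\beta\ip{\bm x(t)-a^t\bm x(0)}{\bm\delta_t}-\tfrac{\beta ah}{2}\ip{\bm\delta_t}{\bm P\bm\delta_t}.
\end{multline}
We apply strong convexity twice, along the segment from $\bm w_{t-2}$ to $\bm y_t$ and at its endpoint $\bm y_t$:
\begin{align*}
\Psi(\bm w_t)-\Psi(\bm w_{t-2})&\le\beta\big(\Psi(\bm y_t)-\Psi(\bm w_{t-2})\big)-\tfrac{\beta a^2}{2K}\|\bm\delta_t\|^2,\\
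\Psi(\bm y_t)-\Psi(\bm w_{t-2})&\le\ip{\bm x(t)}{\bm\delta_t}-\tfrac1{2K}\|\bm\delta_t\|^2 .
\end{align*}
As $|\ip{\bm x(0)}{\bm\delta_t}|\le2W$, substitution in~\eqref{eq:dV} yields
\[
V_t-V_{t-1}\le2W\beta a^t-\tfrac{\beta\kappa}{2}\|\bm\delta_t\|^2 .
\]
Summing, with $\beta\sum_ta^t=1+a\le2$, gives $\sum_t\|\bm\delta_t\|^2\le10W/(\beta\kappa)$. By~\eqref{eq:xw},
\begin{equation}\label{eq:diff}
\bm x(t+2)-\bm x(t)=h\bm P(\bm\delta_{t+1}+a\bm\delta_t)-\beta a^t\bm x(0).
\end{equation}
The $\ell^2$ norm of this sequence is at most $\sqrt{10\beta W/\kappa}+\sqrt{\beta W}$. Since $\beta\le1$ and $\kappa\le2$, its square is at most $(\sqrt{10}+\sqrt2)^2W/\kappa\le21W/\kappa$.

\ref{two:2} Only the case $K=K_2(h)$, $\lambda_1=-1$ remains. Then $0<a<1$, the graph is bipartite, and the kernel of $\bm I+\bm P$ is spanned by a vector $\bm v\in\{-1,1\}^N$. Suppose that a cycle has period above two. Take for $\bm w_t$ the periodic solution of~\eqref{eq:w}, so that \eqref{eq:xw}--\eqref{eq:diff} hold without the terms in $\bm x(0)$. Now $\psi(v)=v^2/(2K)$, and~\eqref{eq:dV} becomes
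\[
V_{t-1}-V_t=\beta\ip{\bm x(t)-\tfrac1K\bm y_t}{\bm\delta_t}+\tfrac{\beta ah}{2}\ip{\bm\delta_t}{(\bm I+\bm P)\bm\delta_t}.
\]
An entry of $\bm x(t)-\bm y_t/K$ is nonzero only where $y_{t,i}=\pm1$, and it then has the sign of $y_{t,i}$. So each summand of the first inner product is nonnegative. The second inner product is nonnegative too, and by periodicity all these terms vanish. Thus $\bm\delta_t$ is a multiple of $\bm v$, and so are $\bm y_{t+2}-\bm y_t$ and $\bm x(t+2)-\bm x(t)$.

The actions are not $2$-periodic, so they vary along, say, the even times, and then every entry does. For even $t$, the vector $\bm w_t$ is an average with positive weights of all even-time actions, so $\|\bm w_t\|_\infty<1$. The vanishing of the summands now forces $\bm y_t=K\bm x(t)$ at all even times. If the actions also varied along the odd times, the cycle would be an orbit of the self-adjoint matrix $a\bm I+hK\bm P$ and would have period at most two. So $\bm y_t$ equals a constant $\bm\sigma$ at odd times.

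Every entry of $\bm x(t+2)-\bm x(t)$ is nonzero. Hence $\bm\sigma\in\{-1,1\}^N$, and the mean $\bm p$ of $\bm x(t)$ over odd times has $\sigma_ip_i>1/K$. Let $\bm q\in\Xcal$ be the mean of $\bm y_t$ over even times. Averaging~\eqref{eq:dyn} gives $h\bm P\bm q=\bm p-a\bm q/K$ and $h\bm P\bm\sigma=\bm q/K-a\bm p$. Self-adjointness gives
\[
\ip{\bm\sigma+a\bm q}{\bm p}=\tfrac1K\ip{\bm q+a\bm\sigma}{\bm q}.
\]
But $(\sigma_i+aq_i)p_i>(1+a\sigma_iq_i)/K\ge(q_i+a\sigma_i)q_i/K$ for every $i$, a contradiction.
\end{proof}

For comparison, $K_1$ marks the onset of oscillation. Consensus is proved in~\cite{rnp} when $K\lambda_{N-1}<1$ and $K|\lambda_1|<1$. The next statement gives the exact form of the second condition. Its sufficiency part is a cycle-freeness condition of the type in~\cite{wang}, and we do not claim it as new.

\begin{proposition}[Onset of oscillation]\label{prop:one}
Let $s=s_K$ and $K\lambda_{N-1}<1$. All trajectories converge to a consensus if and only if $K|\lambda_1|<K_1(h)$. Otherwise there is a cycle of period two with a nonempty cut.
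\end{proposition}

\begin{proof}
If $K|\lambda_1|<K_1(h)$, repeat the computation above with $\bm\delta_t=\bm y_t-\bm w_{t-1}$, $\bm w_t=\bm w_{t-1}+h\bm\delta_t$ and $V_t=\Psi(\bm w_t)-\frac12\ip{\bm w_t}{\bm P\bm w_t}$. Then $\bm x(t)=a^t\bm x(0)+\bm P\bm w_{t-1}$ and
\[
V_t-V_{t-1}\le2Wha^t-\tfrac h2\big(\tfrac{1+a}{K}-h|\lambda_1|\big)\|\bm\delta_t\|^2 .
\]
So $\bm x(t+1)-\bm x(t)\to\bm0$, and the limit set is a connected set of equilibria. When $K\lambda_{N-1}<1$ the only equilibria are $\bm0$ and $\pm\bm1$~\cite[Prop.~1(i)]{rnp}.

Otherwise, $\frac{1+a}{K}\|\bm y\|^2+h\ip{\bm y}{\bm P\bm y}$ has a nonzero minimizer $\bm y$ on $\Xcal$, and $\ip{\bm y}{\bm P\bm y}<0$. Hence $y_iy_j<0$ on some edge. The optimality conditions say that $\bm y=s_K(\bm x)$ for $\bm x=-h\bm P\bm y/(1+a)$. So~\eqref{eq:dyn} exchanges $\bm x$ and $-\bm x$.
\end{proof}

\section{Constructions Above the Threshold}\label{sec:above}

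Throughout this section, $s=s_K$, $0<h<1$ and $K>K_2(h)$. With $g=hK$, the last condition reads
\[
g>a+1/a>2 .
\]
Attraction will be obtained under the additional condition
\begin{equation}\label{eq:A}
h\ge1/3\qquad\text{or}\qquad K>2K_2(h)+1.\tag{A}
\end{equation}
We first find a small oscillation of period four and shape it into a clock. This clock lets signals travel in a preferred direction along undirected edges, which yields clocks of long period. These in turn run circuits.

\subsection{Signed networks and their graphs}

A \emph{network} has finitely many nodes, with masses $\pi_i>0$, real couplings $c_{ij}$ (including $c_{ii}$) and biases $b_i(t)$ such that
\begin{equation}\label{eq:budget}
\pi_ic_{ij}=\pi_jc_{ji},\qquad \sum\nolimits_j|c_{ij}|+\|b_i\|_\infty<g .
\end{equation}
We call the inequality the \emph{budget}. The equality determines the \emph{reverse coupling} $c_{ji}$ from $c_{ij}$. The states evolve by
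\begin{equation}\label{eq:net}
z_i(t+1)=az_i(t)+\sum\nolimits_jc_{ij}\sat(z_j(t))+b_i(t),
\end{equation}
and $\sat(z_i)$ is the action of node $i$. The network is \emph{$q$-driven} if the biases are $q$-periodic, and \emph{autonomous} if they are constant. It is \emph{rational} if all $\pi_i$, $c_{ij}/g$ and $b_i(t)/g$ are rational. By the budget, every cycle has $|z_i(t)|<K$.

For a cycle that avoids the values $\pm1$, let $\chi_j(t)$ be the indicator of $|z_j(t)|<1$. The cycle is \emph{stable} if its linearization
\begin{equation}\label{eq:lin}
\xi_i(t+1)=a\xi_i(t)+\sum\nolimits_jc_{ij}\chi_j(t)\xi_j(t)
\end{equation}
is exponentially stable. \emph{When~\eqref{eq:A} holds, we require the stronger property that~\eqref{eq:lin} is exponentially stable with $|c_{ij}|$ in place of $c_{ij}$.} The return map is affine near such a cycle. So, in either sense, a stable cycle persists and moves continuously under small changes of couplings and biases.

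Negative couplings are removed by the usual doubling of a signed graph; see, e.g.,~\cite{hendrickx}. Biases come from triangles, which satisfy the confinement condition of~\cite[Prop.~3]{rnp}.

\begin{lemma}[Realization]\label{lem:graph}
For every rational autonomous network there is a graph made of copies of the nodes and of disjoint triangles, where each copy and each triangle has a sign $\nu$, with the following property. If $\nu x\ge1/K$ on every triangle at time $0$, this remains true, and for each copy $v$ of a node $i$ the variable $z_v=\nu_vKx_v$ obeys
\begin{equation}\label{eq:copies}
z_v(t+1)=az_v(t)+\sum\nolimits_jc_{ij}\bar y_{vj}(t)+b_i ,
\end{equation}
where $\bar y_{vj}$ is an average of $\sat(z_w)$ over some copies $w$ of $j$. If the masses, couplings and biases lie in a fixed finite set, the degrees and the number of vertices per node are bounded.
\end{lemma}

\begin{proof}
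Scale the masses so that $\pi_i$, $n_{ij}=\pi_i|c_{ij}|/g$ and
\[
r_i^\pm=\frac{\pi_i}{2g}\Big(g-\sum\nolimits_j|c_{ij}|\pm b_i\Big)>0
\]
are integers, and take an even $M>\max_i\pi_i$. Node $i$ gets two classes $\Vcal_i^+$ and $\Vcal_i^-$ of $M$ copies, with the signs indicated. Whenever $\nu\nu'c_{ij}>0$, join $\Vcal_i^\nu$ and $\Vcal_j^{\nu'}$ by an $n_{ij}$-regular bipartite graph. If the two classes coincide, use an $n_{ii}$-regular graph on the class.

Join each vertex of $\Vcal_i^\nu$, by one edge each, to $r_i^+$ new triangles of sign $\nu$ and $r_i^-$ new triangles of sign $-\nu$. Its degree is now $\pi_i$. To connect the graph, string all triangles into a path through their two unused vertices. This leaves one unused vertex at each end.

A triangle vertex has at most one outside neighbor. So $\nu$ times the mean action of its neighbors is at least $1/3>1/K$, and the triangles keep their actions. They contribute $g(r_i^+-r_i^-)/\pi_i=b_i$ to $z_v(t+1)$. Each of the $n_{ij}$ adjacent copies $w$ of $j$ contributes $c_{ij}\sat(z_w)/n_{ij}$.
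\end{proof}

A solution of~\eqref{eq:net} gives a solution of~\eqref{eq:copies} in which all copies of a node agree. Near a cycle, the largest deviation among the copies of each node is dominated by~\eqref{eq:lin} with $|c_{ij}|$. Thus, under~\eqref{eq:A}, stable cycles are also locally exponentially stable for~\eqref{eq:copies}.

\subsection{A clock of period four}

An \emph{output} for a sign sequence $\sigma(t)\in\{-1,1\}$ is a node with $\sigma(t)z(t)>1$ at all times. An \emph{$L$-clock} is an autonomous network with a stable $L$-periodic cycle that has an output for every $L$-periodic sign sequence. By persistence, clocks can be taken rational. A cube is the convex hull of its vertices, so every $L$-periodic sequence $b$ can be written as
\begin{equation}\label{eq:cube}
b=\sum\nolimits_\sigma w_\sigma\sigma,\qquad\sum\nolimits_\sigma|w_\sigma|\le\|b\|_\infty .
\end{equation}

\begin{lemma}[Replacing a drive]\label{lem:drive}
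Given a $q$-clock, there is $\varepsilon>0$ such that any $q$-driven network can be made autonomous by attaching a duplicate of the clock to each node, with the following properties.
\begin{enumerate}[wide,nosep]
\item If the clocks start within $\varepsilon$ of their cycle, they have the same actions as isolated clocks, which converge to that cycle, and the original nodes obey their driven equations exactly. Under~\eqref{eq:A} this also holds for~\eqref{eq:copies}.
\item Each stable cycle of the driven network extends to a stable cycle of the new network.
\end{enumerate}
The construction preserves rationality.
\end{lemma}

\begin{proof}
Choose $\varepsilon$ so that an isolated clock started within $\varepsilon$ of its cycle converges to it, with $\sigma z>1+\varepsilon$ on its outputs at all times. Under~\eqref{eq:A}, require this for~\eqref{eq:copies} too. Expand $b_i$ as in~\eqref{eq:cube}, couple node $i$ to the outputs of its clock with the coefficients $w_\sigma$, and set its bias to zero. Multiply the masses of that clock by a large integer, so that the reverse couplings respect the budget and are at most $h\varepsilon/2$ in absolute value.

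By induction on $t$, the reverse couplings shift the output states by at most $\varepsilon/2$ and change no action. This proves the first item and gives the extended cycle. Outputs have $\chi=0$, so the new linearization is block triangular with stable diagonal blocks. For rational data, the $w_\sigma/g$ can be chosen rational.
\end{proof}

The value $K_2(h)$ enters through the next lemma.

\begin{lemma}[Seed]\label{lem:seed}
There is an autonomous network with two nodes and a stable $4$-periodic cycle on which the action of node $1$ has least period four.
\end{lemma}

\begin{proof}
Take equal masses, $c_{11}=c_{22}=-\alpha$, $c_{12}=c_{21}=\beta$ and a common bias $b$. For small $\eta>0$ we seek $z_1(t)=\zeta_t$ and $z_2(t)=\zeta_{t+2}$, with indices modulo $4$, where
\begin{gather*}
\zeta_0=1-\eta,\qquad\zeta_1=-1-\eta,\qquad\zeta_2=1+\eta^2,\\
\zeta_3=\zeta_1-(\eta+\eta^2)/a .
\end{gather*}
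The actions are $(1-\eta,-1,1,-1)$, and~\eqref{eq:net} requires
\begin{align*}
\zeta_1&=(a-\alpha)\zeta_0+\beta+b,&\zeta_2&=a\zeta_1+\alpha-\beta+b,\\
\zeta_3&=a\zeta_2-\alpha+\beta\zeta_0+b,&\zeta_0&=a\zeta_3+\alpha-\beta+b .
\end{align*}
The two equations on the right are equivalent. The difference of the two on the left, divided by $\eta$, is
\[
\alpha+\beta=(1+\eta)(a+1/a).
\]
Together with the top row, this is a linear system for $(\alpha,\beta,b)$ that is nonsingular at $\eta=0$. As $\eta\to0$ its solution tends to $\alpha=a+\frac{1+a}{2a}$, $\beta=\frac h{2a}$, $b=0$. The budget holds for small $\eta$, because $a+1/a<g$.

Node $1$ is unsaturated only at time $0$, and node $2$ only at time $2$. The linearization over one period is therefore the square of
\[
a\begin{pmatrix}\beta&a\\a-\alpha&0\end{pmatrix}.
\]
In the limit this matrix has trace $h/2$ and determinant $a^2(1+a)/2$. Both lie in $(0,1)$, so its eigenvalues lie in the open unit disc. With absolute values, $a-\alpha$ becomes $a+\alpha$, and stability means $a\beta+a^3(a+\alpha)<1$. In the limit this reads $4a^4+a^3+a^2-a-1<0$. The left side is convex for $a\ge0$ and negative at $0$ and at $2/3$. This covers $h\ge1/3$.

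If $K>2K_2(h)+1$, that is, $g>1+a+2/a$, we use another network. For $\gamma>1$ close to $1$, take $c_{11}=-\gamma(a+1/a)$, $c_{12}=\gamma$, $b_1=\gamma/a$, $c_{22}=-\gamma(1+a)$ and $b_2=0$. For $c_{21}=0$, substitution gives the cycle $z_1=\gamma\,(1,1,-1,1+2/a)$, $z_2(t)=\gamma(-1)^t$. It has $\chi\equiv0$, so it is stable, and it persists when $\pi_2/\pi_1$ is large.
\end{proof}

A \emph{cascade} fed by a periodic sequence $e$ is a finite list of nodes with constant biases, each coupled only to $e$ and to earlier nodes. It must respect the budget, but it has no reverse couplings. It has a unique periodic solution.

\begin{lemma}[Shaping]\label{lem:cascade}
If $e$ has least period $L$, some cascade fed by $e$ has a periodic solution that avoids $\pm1$ and has an output for every $L$-periodic sign sequence.
\end{lemma}

\begin{proof}
Identify $L$-periodic sequences with $\R^L$. Let $B$ be the absolutely convex hull of $e$, the constant $1$, and all actions of cascades that are fed by $e$ and avoid $\pm1$. It is a neighborhood of $0$ in its span $U$. The operator $(T\zeta)(t)=\zeta(t+1)-a\zeta(t)$ is invertible. Cascades can be concatenated, so a sequence $\zeta$ avoiding $\pm1$ is the state of a further node whenever $T\zeta\in g'B$ for some $0<g'<g$.

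For $v\in U$ and small $\eta>0$, the choice $\zeta=\eta T^{-1}v$ shows that $T^{-1}v\in U$. Hence $TU=U$, and $U$ contains all time shifts of $e$. These separate the residues modulo $L$. If $v\in U$ has no zero entry, the choice $\zeta=1+\eta v$ is allowed, since $T\zeta=h+\eta Tv\in B$. Its action is $1+\eta\min(v,0)$, so $\min(v,0)\in U$. Adding small constants and passing to the limit extends this to all $v\in U$. Thus $U$ is a vector lattice that contains the constants and separates points, and so $U=\R^L$.

Fix $\gamma>1$ with $\gamma^2(1+a)<g$. For some odd $k\ge1$, the set $B$ contains the $\|\cdot\|_\infty$ ball of radius $\gamma^{-k}$. Since $\|T\zeta\|_\infty\le(1+a)\|\zeta\|_\infty$, every $\zeta$ that avoids $\pm1$ and has norm at most $\gamma^{2-k}$ is then a state. If $k\ge3$, such a state equals its action, so $k$ can be lowered by two. At $k=1$ we obtain the states $\gamma\sigma$ for all sign sequences $\sigma$.
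\end{proof}

Feed such a cascade with the action of node $1$ of the seed, and give its $i$th node the mass $\mu^i\pi_1$. The reverse couplings are $O(\mu)$. Without them the linearization is block triangular and stable. For small $\mu$ the budget holds and the cycle persists, so \emph{a $4$-clock exists}.

\subsection{Clocks of long period}

A cascade cannot lengthen a period. Nor can its outputs directly sustain its input, since they are light and a strong coupling to a heavy node would overwhelm them. We therefore insert an amplifier, made of nodes of equal mass that leave saturation one after another. Its analysis uses the exponential weights familiar from chains with asymmetric hopping~\cite{hatano}.

\begin{proposition}[Slow clocks]\label{prop:clock}
There is an $L$-clock for every sufficiently large multiple $L$ of four.
\end{proposition}

\begin{proof}
\emph{Step 1: a driven line.} Choose $C$ with
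\begin{equation}\label{eq:C}
1-a^2<C<\frac{1-a^4}{2a},\qquad 2C+h<g .
\end{equation}
This is possible because $1+a^2>2a$ and $2(1-a^2)+h<a+1/a$. The latter amounts to $2a^3+(1-a)(1-2a)>0$. This is clear for $a\le1/2$, and for $a\ge1/2$ the two terms are at least $1/4$ and $-1/8$.

Take nodes $0,\dots,n-1$ of mass $1$, with coupling $C$ between consecutive nodes. Call node $k$ \emph{open} at time $t$ if $4$ divides $t+k$, and let $\chi_k(t)$ be the indicator of this event. With the signs $(\nu_k)=(1,1,-1,-1,1,1,\dots)$, put
\[
\bar z_k(t)=\nu_k\big(1+\eta-2\eta\chi_k(t)\big),
\]
and define $4$-periodic biases so that $\bar{\bm z}$ solves~\eqref{eq:net}. As $\nu_{k-1}+\nu_{k+1}=0$, their absolute values are $h+O(\eta)$ in the interior and at most $h+C+O(\eta)$ at the ends. Fix $\eta>0$ so small that the budget holds with a slack independent of $n$.

As long as the deviations $\xi_k=z_k-\bar z_k$ satisfy $|\xi_k|<\eta$, they obey
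\begin{equation}\label{eq:line}
\xi_k(t+1)=a\xi_k(t)+C\sum\nolimits_{j=k\pm1}\chi_j(t)\xi_j(t).
\end{equation}
Here $\xi_{-1}=0$, and $u=C\chi_n\xi_n$ stands for an external input to node $n-1$. When $k$ is open at time $t$, four steps of~\eqref{eq:line} give
\begin{equation}\label{eq:open}
\xi_k(t)=a^4\xi_k(t-4)+C\xi_{k+1}(t-1)+a^2C\xi_{k-1}(t-3).
\end{equation}
The two directions now differ by a factor $a^2$.

\emph{Step 2: an amplified wave.} Let $\omega=2\pi/L$, $X_{-1}=0$, $X_0>0$, and
\[
(1-a^4e^{-4\im\omega})X_k=Ce^{-\im\omega}X_{k+1}+a^2Ce^{-3\im\omega}X_{k-1}.
\]
At $\omega=0$ the characteristic polynomial is $Cr^2-(1-a^4)r+a^2C$. By~\eqref{eq:C} it is positive at $0$ and $1$ and negative at $a$, so both roots lie in $(0,1)$. For large $L$ both roots remain in the open unit disc, and $X_k\to0$. Fix such an $L$, and scale $X_0$ so that $2C\sup_k|X_k|\le h\eta/2$.

Let $\xi_k$ be the periodic solution of~\eqref{eq:line} when each $\xi_j(t)$ in the sum is replaced by $\operatorname{Re}(X_je^{\im\omega t})$. Then $|\xi_k|\le\eta/2$. At the open times of $k$, both $\xi_k(t)$ and $\operatorname{Re}(X_ke^{\im\omega t})$ are periodic solutions of the scalar contraction~\eqref{eq:open} with the same inputs, so they agree. We thus have a true cycle of the line, sustained by an input with $\|u\|_\infty\le C|X_n|$.

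The action $e(t)$ of node $0$ is $1-\eta+X_0\cos\omega t<1$ when $4$ divides $t$, and $1$ otherwise. It has least period $L$ and does not depend on $n$.

\emph{Step 3: attaching a cascade, uniformly in $n$.} Attach to node $0$ the cascade of Lemma~\ref{lem:cascade} for $e$, with masses $\mu,\dots,\mu^m$. Without the reverse couplings there is a cycle $\bm z^0$ whose distance from $\pm1$ is bounded below independently of $n$. Let $\chi$ be its indicators. On bounded sequences define
\[
(\Lcal\xi)_i(t)=\sum_{l\ge1}a^{l-1}\sum\nolimits_jc_{ij}\chi_j(t-l)\xi_j(t-l)
\]
and the seminorm $\|\xi\|_*=\sup_{i,t}\chi_i(t)|\xi_i(t)|/\rho_i$. The weight $\rho$ is $a^k$ on line node $k$ and $(2g/h)^i$ on the $i$th cascade node.

Suppose $\|\xi\|_*\le1$ and omit the reverse couplings. At an open time of line node $k$,
\[
|(\Lcal\xi)_k(t)|\le\frac{Ca^{k+1}+a^2Ca^{k-1}}{1-a^4}=\frac{2aC}{1-a^4}\,\rho_k .
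\]
At a cascade node, $|(\Lcal\xi)_i(t)|\le\rho_i/2$. The reverse couplings are $O(\mu)$ and involve only $m+1$ nodes, whose weights do not depend on $n$. By~\eqref{eq:C}, for small $\mu$ the operator $\Lcal$ therefore contracts $\|\cdot\|_*$, uniformly in $n$. The same bounds hold for the operator $|\Lcal|$ formed with $|c_{ij}|$.

A cycle $\bm z^0+\xi$ with the same saturation pattern is a periodic solution of $\xi=\Lcal\xi+r$. Here $r$, the response to the actions of $\bm z^0$ through the reverse couplings, is $O(\mu)$ and is supported on those $m+1$ nodes. Contraction determines the entries with $\chi=1$, with $\|\xi\|_*=O(\mu)$, and the equation determines the others. The weights are bounded above, so $\|\xi\|_\infty=O(\mu)$ uniformly in $n$. Fix $\mu$ so small that the pattern, the outputs and the budget are preserved, with margins independent of $n$.

This cycle is stable in the stronger sense. Otherwise, by the Perron--Frobenius theorem, \eqref{eq:lin} with $|c_{ij}|$ would have a nonzero solution that is bounded on $t\le0$. It would satisfy $\xi=|\Lcal|\xi$ there, which forces $\|\xi\|_*=0$ and then $\xi=0$.

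\emph{Step 4: closing the loop.} Expand $u$ as in~\eqref{eq:cube}, and supply it by coupling node $n-1$ to the outputs of the cascade. The new couplings have total size at most $C|X_n|$, and their reverses are at most $C|X_n|\mu^{-m}$. Both tend to zero as $n\to\infty$. For large $n$ they respect the budget and leave the outputs saturated. So no action changes, and stability is preserved as in Lemma~\ref{lem:drive}. The network is now $4$-driven, and Lemma~\ref{lem:drive} with the $4$-clock makes it autonomous.
\end{proof}

\subsection{Simulation of circuits}

A \emph{ring circuit} has gates arranged in layers $0,\dots,3\ell-1$, with wires from each layer to the next, cyclically. Each gate computes the NOR of its inputs. One turn around the ring defines a map $F$ on the bit vectors of layer $0$. We impose the direction of computation by a three-phase schedule, as in the parametron~\cite{goto}.

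\begin{theorem}[Simulation]\label{thm:sim}
Let $s=s_K$, $0<h<1$, $K>K_2(h)$ and $\Delta\ge1$. There are $L,\Lambda,\varepsilon>0$, depending only on $h$, $K$ and $\Delta$, such that the following holds. For a ring circuit with $n$ gates, each on at most $\Delta$ wires, there is a graph with at most $\Lambda n$ vertices, degrees at most $\Lambda$, and one marked edge per gate of layer $0$. For every bit vector $\bm u$ there is an initial state $\bm x^0$ such that:
\begin{enumerate}[wide,nosep]
\item\label{sim:1} for all $k\ge0$, the marked edges in the cut at time $k\ell L$ correspond exactly to the ones of $F^k(\bm u)$;
\item\label{sim:2} the trajectory converges to a cycle;
\item\label{sim:3} under~\eqref{eq:A}, this cycle is attracting, and all initial states within $\varepsilon$ of $\bm x^0$ lie in $\Xcal$ and satisfy~\ref{sim:1} and~\ref{sim:2}.
\end{enumerate}
\end{theorem}

\begin{proof}
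Choose $0<c<1/(6\Delta+4)$ and $h'$ with $|h'-h|\le c/2$ so that $c/g$ and $h'/g$ are rational. Put $\theta=(2\Delta+1)c$ and $\tau=\lceil2(K+1)/c\rceil$. Take a multiple $L$ of $12$ for which an $L$-clock exists and
\begin{equation}\label{eq:L}
L/6>\tau,\qquad(a+g)^\tau a^{L/6-\tau}\le1/2 .
\end{equation}
Each gate becomes a node of mass $1$, with self-coupling $h'+\theta$ and coupling $-c$ along each wire. A gate $i$ on $\Delta_i$ wires has bias $f_i(t)-c\Delta_i$, where $f_i$ is defined as follows.

The \emph{color} of a gate is its layer modulo $3$. Divide each period $L$ into six equal phases. For $j=0,1,2$ in turn, one phase \emph{evaluates} color $j+1$ by setting $f=\theta+c$ on it, and the next phase \emph{resets} color $j$ by setting $f=-\theta-c$ on it. In all other cases $f=0$. The left side of the budget is at most $h+(6\Delta+4)c<2<g$.

Apply Lemma~\ref{lem:drive} with a rational $L$-clock, and then Lemma~\ref{lem:graph}. There are finitely many types of gates, which gives the bounds on size and degree. For each gate of layer $0$, mark an edge from a positive copy to one of its negative triangles.

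Say that a gate \emph{holds} $1$ if all its copies have $z\ge1$, and \emph{holds} $0$ if they all have $z\le-1$. In $\bm x^0$, the triangles have $x=\nu/2$, the clocks are on their cycle, and the gates have $z=\pm2$. Layer $0$ holds $\bm u$ and all other gates hold $0$. By Lemma~\ref{lem:drive}, the gates receive their drive exactly. Under~\eqref{eq:A} this remains true, and the same bits are held initially, for all starts within a small $\varepsilon$ of $\bm x^0$. These starts lie in $\Xcal$. The rest of the proof applies to each of them.

\ref{sim:1} Let $\underline z$ be the least state among the copies $v$ of a gate $i$. Let $p$ be a lower bound on their inputs $f_i-c\sum_j(1+\bar y_{vj})$, where $j$ runs over the adjacent gates. The self-coupling is positive, so~\eqref{eq:copies} gives
\[
\underline z(t+1)\ge a\underline z(t)+(h+\theta)\sat(\underline z(t))+p-c/2 .
\]
Checking the three pieces of $\sat$, we obtain
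\begin{align*}
p\ge c-\theta,\ \ \underline z(t)\ge1&\ \Rightarrow\ \underline z(t+1)\ge1+c/2,\\
p\ge c+\theta&\ \Rightarrow\ \underline z(t+1)\ge\min(\underline z(t),1)+c/2 .
\end{align*}
The mirror images hold for the greatest state. Also $|z|\le K$ throughout.

When $f=0$, the inputs have absolute value at most $2\Delta c=\theta-c$, so a held bit is kept. A gate being reset holds $0$ after $\tau$ steps. Consider a gate that holds $0$ and is evaluated while its neighbors hold bits. If they all hold $0$, its input is $\theta+c$, and it holds $1$ after $\tau$ steps. Otherwise its input is at most $\theta-c$, and it keeps $0$.

By induction, when the evaluation of color $j+1$ begins, all gates hold bits and only those of color $j$ can hold $1$. Each evaluated gate therefore computes the NOR of its inputs. The data advance three layers per period, so layer $0$ holds $F^k(\bm u)$ at time $k\ell L$. A marked edge is then cut exactly when its gate holds $1$.

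\ref{sim:2}, \ref{sim:3} Two solutions that hold the same bits at the start of a period have equal gate actions during the last $L/6-\tau$ steps of each phase. Their distance on the gate copies is multiplied by $a$ in these steps, and by at most $a+g$ in the others. By~\eqref{eq:L} it is at least halved in every phase. The bits are eventually periodic, so comparing a solution with a time shift of itself shows that the gate states converge to a periodic sequence.

The clock nodes other than outputs converge by Lemma~\ref{lem:drive}. The states of outputs and triangle vertices are linear contractions driven by asymptotically periodic actions, so they converge too. On the limit cycle, at multiples of $L$, the gates have $|z|\ge1+c/2$ and the triangles have $\nu x\ge1/3$. The clocks lie within half the radius allowed in Lemma~\ref{lem:drive}. Under~\eqref{eq:A}, the same exponential estimates therefore apply in a neighborhood of the cycle, which is thus attracting.
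\end{proof}

\section{Consequences for RNP}

\begin{corollary}[Dependence on the stopping time]\label{cor:rnp}
Let $s=s_K$ and $0<h<1$.
\begin{enumerate}[wide,nosep]
\item\label{cor:1} \emph{Below the threshold:} Let $K<K_2(h)$ and $\eta>0$. On any trajectory, for all but at most $42|\Ecal|/(\kappa\eta^2)$ values of $T_{\max}$, the cuts at $T_{\max}$ and $T_{\max}+2$ agree on every edge whose endpoints have $|x_i(T_{\max})|\ge\eta$.
\item\label{cor:2} \emph{Long cycles:} If $K>K_2(h)$, there are arbitrarily large bounded-degree graphs with a cycle along which the cut takes at least $2^{\gamma N}$ values. Under~\eqref{eq:A} this cycle is attracting.
\item\label{cor:3} \emph{Random opinions:} If $K>K_2(h)$ and~\eqref{eq:A} holds, there are arbitrarily large bounded-degree graphs on which, with probability at least $1-\exp(-N^\gamma)$ over the uniform initial opinions, at least $\exp(N^\gamma)$ different cuts each occur for infinitely many $T_{\max}$.
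\end{enumerate}
The constant $\gamma>0$ and the degree bounds depend only on $h$ and $K$.
\end{corollary}

\begin{proof}
\ref{cor:1} A disagreement on such an edge contributes at least $\eta^2$ to the sum in Theorem~\ref{thm:two}.

\ref{cor:2} Consider a Turing machine on $n$ cells with marked ends. It stores a counter and the number $p-1$ on two binary tracks, where $1\le p\le2^n$. The head sweeps toward the least significant cell to compare the tracks. It then sweeps back, clearing the counter if they were equal and adding one otherwise. The counter thus advances modulo $p$, in a number of steps that depends only on $n$.

One step of the machine is a local rule on $O(1)$ bits per cell. Store each bit together with its complement, so that each new bit is an OR of ANDs of stored bits. An AND, an OR and the identity each take two NOR layers. One step is therefore computed by a ring circuit with six layers, $O(n)$ gates and $\Delta=O(1)$. Let $\Gcal_n$ be its graph in Theorem~\ref{thm:sim}; it has $O(n)$ vertices. For $p=2^n$, the marked edges display each of the $2^n$ counter values infinitely often. Their endpoints are saturated at those times, so all these values occur on the limit cycle.

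\ref{cor:3} The graph $\Gcal_n$ does not depend on $p$. By Theorem~\ref{thm:sim}\ref{sim:3}, for each $p\le2^n$, uniform opinions make it count from zero modulo $p$ with probability at least $\varepsilon^{O(n)}\ge2^{-Bn}$, for a constant integer $B$. String $2^{(B+2)n}$ duplicates of $\Gcal_n$ into a path through their unused triangle vertices. Triangle vertices still have at most one outside neighbor. So a correctly started duplicate has the same actions as in isolation, whatever the others do.

The starts are independent. The probability that some $p$ is missing is thus at most $2^n\exp(-4^n)\le\exp(-2^n)$. If none is missing, the cut after $k$ increments determines $k$ modulo every prime $p\le2^n$. By the Chinese remainder theorem, the number of cuts that recur infinitely often is at least the product of these primes. This is $\exp(\Omega(2^n))$ by Chebyshev's bound. Since $N\le2^{(B+3)n}$ for large $n$, any $\gamma\le1/(B+4)$ will do.
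\end{proof}

Theorem~\ref{thm:two}\ref{two:2} and item~\ref{cor:2} together show that, for $s=s_K$, \emph{all cycles on all graphs have period at most two if and only if $K\le K_2(h)$}. A graph has at most $3^N$ cuts, so item~\ref{cor:2} is optimal up to the value of $\gamma$.

\emph{The benchmark parameters.} The benchmarks in~\cite{rnp} use $h=1/2$, for which $K_1=3$ and $K_2=5$. Their three gains fall into three regimes. At $K=2$ the only cycles are equilibria, by the computation in Proposition~\ref{prop:one}. At $K=4$, period two is possible and longer periods are not. At $K=8$, items~\ref{cor:2} and~\ref{cor:3} of Corollary~\ref{cor:rnp} apply.

\emph{A small example.} At $h=1/2$ and $K=8$, twelve agents suffice to exceed period two. Take the complete bipartite graph with three vertices per side. Match the left side to a triangle with action $-1$, and the right side to a triangle with action $1$. With opinions $z/8$ on the left and $-z/8$ on the right, the dynamics is $z\mapsto z/2-3\sat(z)-1$. It has the cycle
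\[
\tfrac27\ \mapsto\ -\tfrac{12}7\ \mapsto\ \tfrac87\ \mapsto\ -\tfrac{24}7\ \mapsto\ \tfrac27 .
\]
Small perturbations of the six opinions are multiplied by at most $(\frac12+3)/8=\frac7{16}$ per period, so the cycle is attracting. In this example the actions have period four, while their signs still have period two.

\section{Limitations and Discussion}

\emph{Attraction for small steps.} For $h<1/3$ and $K_2(h)<K\le2K_2(h)+1$, we prove that long cycles exist but not that attracting ones do. For such steps, the gain at which attracting cycles of period above two first appear is only located between $K_2(h)$ and $2K_2(h)+1$.

\emph{Worst-case graphs.} The graphs of Section~\ref{sec:above} are engineered. The constants $L$, $\Lambda$ and $1/\gamma$ are very large, and we have not estimated them. The results limit guarantees that hold for all graphs and do not predict failure on standard benchmarks. We also leave open whether long cycles can occur when $K\lambda_{N-1}<1$.

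\emph{Scope of the guarantee.} Theorem~\ref{thm:two} shows that all limit points have period at most two. It does not assert convergence to a single cycle. It also gives no deadline: Corollary~\ref{cor:rnp}\ref{cor:1} bounds the number of exceptional stopping times, but not the last one.

\section{Conclusion}

For the clipped linear dynamics of RNP with step $0<h<1$, the period-two property holds on all undirected graphs exactly up to the gain $(1+(1-h)^2)/(h(1-h))$. Every gain up to $2+2\sqrt2$ is therefore safe in this sense for all steps. At any gain above the threshold, bounded-degree graphs can compute and can cycle through exponentially many cuts. For $h\ge1/3$ these cycles attract, and random initialization does not prevent a cut that never settles. Since both $h=1$ and small $h$ exclude long cycles at any fixed gain, this failure belongs to intermediate steps, and the gain and the step should be chosen together.

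\end{document}
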